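\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{An SQP-type method with least constraint violation for nonlinear semidefinite programming: global convergence without bounded iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an SQP-type method for nonconvex and possibly infeasible nonlinear semidefinite programs. Its global convergence theory needs no bound on the iterates, no constraint qualification and no lower bound on the objective. For continuously differentiable data, accumulation points of the outer iterates are stationary for the constraint violation and satisfy approximate KKT conditions for the shifted problem. For semialgebraic data we also classify the unbounded runs. Either the outer iterates are bounded, or they tend to infinity for one of two reasons. In the first case they approach unbounded curves of exact stationary points of the violation along which the objective strictly decreases. In the second they approach unbounded curves along which the violation strictly decreases. A computable multiplier ratio tends to infinity in this last case and to zero otherwise. The classification fails for $C^\infty$ data, for which no deterministic method even finds the optimal value of every solvable convex problem in the limit.
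\end{abstract}

\section{Introduction}

This paper is concerned with the nonlinear semidefinite programming (NSDP) problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad G(x)\preceq0,
\end{equation}
where $f:\R^n\to\R$, $h:\R^n\to\R^l$ and $G:\R^n\to\mathcal S^m$ are continuously differentiable and $\mathcal S^m$ is the space of symmetric matrices of order $m$. The problem may be nonconvex and infeasible. With $\lambda_1$ denoting the largest eigenvalue, its constraint violation is
\[
v(x):=\|h(x)\|_1+[\lambda_1(G(x))]_+ .
\]

Sequential quadratic programming (SQP) methods that cope with infeasibility have a long history in nonlinear programming \cite{Burke,BCW}. Dai and Zhang \cite{DZ} studied the minimization of $f$ over the points of least violation. Fu and Chen \cite{FC} brought this goal to SQP methods for \eqref{P}. To an accumulation point $x^*$ they attach the shifted problem
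\begin{equation}\label{shift}
\min_x\ f(x)\quad\text{s.t.}\quad h(x)=h(x^*),\quad G(x)\preceq t^*I_m,\qquad t^*:=[\lambda_1(G(x^*))]_+ .
\end{equation}
They assume that the data are $C^2$ and that the iterates stay in a compact set. They prove that accumulation points are stationary for $v$ and obtain Fritz John (FJ) points of \eqref{shift}, which are KKT points if the penalty parameter stays away from zero.

Two questions remain. First, compactness is a hypothesis on the output of the method. In semidefinite programming neither the least violation nor the optimal value need be attained, and penalty functions can be unbounded below even when \eqref{P} has a unique solution. One would like to know what an unbounded run means. Second, every infeasible stationary point of $v$ is an FJ point of \eqref{shift}, whatever $f$ is. The method of \cite{FC} can in fact converge to a nonoptimal point of a convex quadratic problem (Section~\ref{sec6}).

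On the second question, Birgin, Mart\'inez and Prudente \cite{BMP} obtained approximate KKT (AKKT) conditions at infeasible accumulation points of an augmented Lagrangian method for nonlinear programs. For NSDP, such conditions are known at feasible accumulation points \cite{AHV,YO,OYF}. These results do not describe runs without accumulation points. On the first question, Solodov \cite{Sol} proved that safeguarded SQP iterates are bounded when the feasible set is nonempty, convex and bounded. Bolte and Pauwels \cite{BP} proved convergence of SQP iterates for semialgebraic programs under qualification conditions. For convex problems, Andrews, Carpentier and Taylor \cite{ACT} analyse the augmented Lagrangian method without feasibility. Its objective values are governed by the closure of the value function, and so by the dual problem. Tsuchiya et al.\ \cite{TLMO} show that regularizing a singular linear semidefinite program gives a limit between the primal and dual values. We know of no result that classifies the unbounded runs of an SQP method on nonconvex problems without a constraint qualification.

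We modify the method of \cite{FC} and prove the following, with no assumption on the iterates.
\begin{itemize}
\item For $C^1$ data, the violation converges and is asymptotically stationary along a subsequence, even if the iterates diverge. Accumulation points of the outer iterates satisfy AKKT conditions for \eqref{shift}, and KKT conditions under an error bound and Lipschitz continuity of the constraint derivatives (Theorems~\ref{thmfea}--\ref{thmkkt}).
\item For semialgebraic data, for example polynomial data, the outer iterates are bounded or tend to infinity. If they tend to infinity, they approach unbounded descent curves of the problem itself, so divergence is never an artifact of penalization. This is the main result (Theorem~\ref{main}).
\item For semialgebraic data with convex constraints, the method decides in the limit whether the least violation is attained. If it is attained and $f$ is coercive on the least-violation set, boundedness of the outer iterates is a conclusion (Corollary~\ref{cor}).
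\end{itemize}

The method takes elastic SQP steps in the manner of Fletcher \cite{Fle}, with a Tikhonov term, inside a ball. The radius grows more slowly than every power of the inverse penalty parameter. For semialgebraic data this has the same effect as sending the penalty parameter to zero first and the radius to infinity afterwards. The importance of the order of such limits is visible in \cite{TLMO}. Our analysis at infinity adapts the tangency curves of Ph\d{a}m \cite{Pham}, who studies feasible polynomial problems under the linear independence constraint qualification.

Section~\ref{sec2} collects preliminaries and Section~\ref{sec3} states the algorithm. Section~\ref{sec4} shows that it is well defined, and Section~\ref{sec5} proves the convergence results. Section~\ref{sec6} gives examples and shows the limits of the theory. Section~\ref{sec7} concludes.

\section{Preliminaries}\label{sec2}

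Norms without a subscript are Euclidean. Put $c:=(h,G)$ and
\[
\mathcal Y:=\{(\mu,Y):\|\mu\|_\infty\le1,\ Y\succeq0,\ \operatorname{tr}Y\le1\},\qquad \psi(w):=\max_{y\in\mathcal Y}\langle y,w\rangle .
\]
Then $v=\psi\circ c$. The function $\psi$ is convex and Lipschitz with constant $L:=\sqrt{l+1}$, and $\partial\psi(w)=\{y\in\mathcal Y:\langle y,w\rangle=\psi(w)\}$. The Clarke subdifferential $\partial v(x)=Dc(x)^*\partial\psi(c(x))$ has a closed graph. We call $x$ \emph{stationary for $v$} if $0\in\partial v(x)$. For $y\in\mathcal Y$ define
\[
\sigma(x,y):=v(x)-\langle y,c(x)\rangle\ge0,\qquad
E^{fea}(x,y):=(1+\|x\|)\,\|Dc(x)^*y\|+\sigma(x,y).
\]
The weight $1+\|x\|$, due to Cerami \cite{Cer}, keeps this residual informative at infinity. Note that
\begin{equation}\label{gap}
y\in\partial\psi(c(x)+u)\quad\Longrightarrow\quad\sigma(x,y)\le2L\|u\| .
\end{equation}
If a curve $w$ and $\psi\circ w$ are differentiable at $t$, then
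\begin{equation}\label{chain}
(\psi\circ w)'(t)=\langle y,w'(t)\rangle\quad\text{for all }y\in\partial\psi(w(t)),
\end{equation}
because $\psi(w(\cdot))-\langle y,w(\cdot)\rangle$ is minimal at $t$.

\begin{Definition}\label{defN}
Let $\N(x)$ be the cone of all $\xi\in\R^n$ for which there are sequences $x_i$, $u_i$, $M_i>0$ and $y_i\in\partial\psi(c(x_i)+u_i)$ with
\begin{equation}\label{Nseq}
\|x_i-x\|+(1+M_i)\|u_i\|+\|M_iDc(x_i)^*y_i-\xi\|\to0 .
\end{equation}
We call $x$ a \emph{least-violation AKKT point} if $0\in\partial v(x)$ and $-\nabla f(x)\in\N(x)$.
\end{Definition}

At such a point $x^*$, write $M_iy_i=(\mu_i,Y_i)$. Let $A_i$ be the matrix part of $c(x_i)+u_i$ and put $W_i:=A_i-[\lambda_1(A_i)]_+I_m$. Then
\begin{gather*}
\nabla f(x_i)+Dh(x_i)^T\mu_i+DG(x_i)^*Y_i\to0,\\
Y_i\succeq0\succeq W_i,\qquad\langle Y_i,W_i\rangle=0,\qquad W_i\to G(x^*)-t^*I_m .
\end{gather*}
These are AKKT conditions for \eqref{shift}, with objective multiplier one. If $x^*$ is feasible and satisfies Robinson's constraint qualification, then $(\mu_i,Y_i)$ is bounded, since otherwise normalization gives an FJ multiplier with zero objective weight. In that case $x^*$ is a KKT point of \eqref{P}.

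We use the following facts on semialgebraic sets and functions; see \cite{BCR,vdD} for (S1)--(S3).
\begin{itemize}
\item[(S1)] Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. An infinite semialgebraic subset of $\R$ contains an interval.
\item[(S2)] A semialgebraic function of one variable is piecewise $C^1$ and has Puiseux expansions at the ends of its domain. Thus if $a(s)\to0$ as $s\downarrow0$, then $sa'(s)=(q+o(1))a(s)$ for some $q>0$. If $g>0$ near $+\infty$, then $r^{-N}\le g(r)\le r^N$ for some $N$ and all large $r$. If $g$ has a finite limit at $+\infty$, then $rg'(r)\to0$.
\item[(S3)] A planar semialgebraic set with finite vertical fibres is, over some interval $(r_0,\infty)$, a finite union of graphs of $C^1$ semialgebraic functions. A continuous semialgebraic real function is a trivial fibration over some interval $(r_0,\infty)$ (Hardt's theorem).
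\item[(S4)] Let $a$ be bounded and semialgebraic on $I\times(0,1)$, with $I$ an interval. For all but finitely many $t_0\in I$, near $(t_0,0)$ either $a\equiv0$ or $a(t,s)=s^q\tilde a(t,s^{1/p})$, where $q$ is rational, $p$ is a positive integer, $\tilde a$ is analytic and $\tilde a(t_0,0)\ne0$ (Puiseux's theorem with a parameter \cite{Paw}). In particular $\partial_ta(t_0,s)=O(|a(t_0,s)|)$ as $s\downarrow0$.
\end{itemize}

\section{Description of algorithm}\label{sec3}

The function $\varphi(t):=(t+\sqrt{t^2+4})/2$ is a smooth, convex, semialgebraic bijection from $\R$ onto $(0,\infty)$, with $0<\varphi'<1$. We use it to make the objective positive, and set
\[
F:=\varphi\circ f,\qquad F_R(x):=F(x)+\frac{\|x\|^2}{2R^3},\qquad P^{\rho,R}:=\rho F_R+v .
\]
The iterations are grouped into stages $j=0,1,\dots$. Stage $j$ uses a radius $R_j$, where
\begin{equation}\label{radii}
R_0\ge\|x_0\|,\qquad j+1\le R_j\le R_{j+1}\le2R_j,\qquad(\log R_j)/j\to0 .
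\end{equation}
One may take $R_j=\|x_0\|+j+1$.

Given $x_k$, $\rho$, $R$ and a symmetric positive definite matrix $B_k$, the direction $d_k$ solves
\begin{equation}\label{sub}
\min_d\ \rho\nabla F_R(x_k)^Td+\psi\big(c(x_k)+Dc(x_k)d\big)+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|x_k+d\|\le R .
\end{equation}
With slack variables this is a quadratic semidefinite program. It is the feasibility subproblem of \cite{FC} with a linear term and a ball constraint added, and no second subproblem is needed. The predicted decrease is
\[
\Delta_k:=v(x_k)-\psi\big(c(x_k)+Dc(x_k)d_k\big)-\rho\nabla F_R(x_k)^Td_k .
\]

\begin{algorithm}[H]
\caption{SQP with least constraint violation on slowly growing balls}\label{alg}
\begin{algorithmic}
\State Choose $x_0$, constants $\delta,\eta,\gamma\in(0,1)$ and radii satisfying \eqref{radii}. Set $\rho:=1$, $j:=0$.
\For{$k=0,1,2,\dots$}
\State Set $R:=R_j$.
\State \emph{Safeguard:} while $\rho R^2\big(F_R(x_k)+\|\nabla F_R(x_k)\|\big)>1$, set $\rho:=\delta\rho$.
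\State Set $\rho_k:=\rho$ and $\pi_k:=P^{\rho,R}(x_k)$. Choose $B_k$ and solve \eqref{sub}.
\If{$\|d_k\|+\|Dc(x_k)d_k\|\le\rho^3$}
\State \emph{End of stage:} set $z_j:=x_k$, $\alpha_k:=0$, $\rho:=\delta\rho$, $j:=j+1$.
\Else
\State Take the largest $\alpha_k\in\{1,\gamma,\gamma^2,\dots\}$ with $P^{\rho,R}(x_k+\alpha_kd_k)\le\pi_k-\eta\alpha_k\Delta_k$.
\EndIf
\State Set $x_{k+1}:=x_k+\alpha_kd_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

We call the points $z_j$ the \emph{outer iterates}. In statements about iteration $k$, the letter $R$ denotes the radius in force at that iteration. By convexity of the ball, $\|x_k\|\le R$.

\section{Well-definedness}\label{sec4}

The following assumption is in force from now on.

\medskip\noindent\textbf{Assumption A}\\
(A1) $f$, $h$ and $G$ are continuously differentiable.\\
(A2) There are constants $0<b_1\le b_2$ with $b_1I\preceq B_k\preceq b_2I$ for all $k$.

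\begin{Lemma}\label{lemsub}
Subproblem \eqref{sub} has a unique solution. There are $y_k\in\partial\psi(c(x_k)+Dc(x_k)d_k)$ and $\nu_k\ge0$ with
\begin{equation}\label{kkt}
\rho_k\nabla F_R(x_k)+B_kd_k+Dc(x_k)^*y_k+\nu_k(x_k+d_k)=0,\qquad\nu_k(R-\|x_k+d_k\|)=0 .
\end{equation}
Moreover,
\begin{equation}\label{dec}
\Delta_k\ge\sigma(x_k,y_k)+b_1\|d_k\|^2+\nu_kR(R-\|x_k\|).
\end{equation}
\end{Lemma}

\begin{proof}
We minimize a finite strongly convex function over a ball, which gives the first two assertions. Since $\psi(c(x_k)+Dc(x_k)d_k)=\langle y_k,c(x_k)+Dc(x_k)d_k\rangle$, equation \eqref{kkt} yields
\[
\Delta_k=\sigma(x_k,y_k)+d_k^TB_kd_k+\nu_k(x_k+d_k)^Td_k .
\]
If $\nu_k>0$, then $(x_k+d_k)^Td_k=R^2-(x_k+d_k)^Tx_k\ge R(R-\|x_k\|)$.
\end{proof}

\begin{Lemma}\label{lemstep}
Every line search terminates. Given a compact set $K$ and $0<\e<D$, there is $\bar\alpha>0$ such that every line search with $x_k\in K$ and $\e\le\|d_k\|\le D$ returns $\alpha_k\ge\bar\alpha$.
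\end{Lemma}

\begin{proof}
The function $\psi$ is convex and Lipschitz, and $\nabla F$ and $Dc$ are uniformly continuous on compact sets. Hence
\[
P^{\rho_k,R}(x_k+\alpha d_k)\le\pi_k-\alpha\Delta_k+o(\alpha)\qquad(\alpha\downarrow0),
\]
uniformly for $x_k\in K$, $\|d_k\|\le D$, $\rho_k\le1$ and $R\ge1$. A line search occurs only if $d_k\ne0$, and $\Delta_k\ge b_1\|d_k\|^2$. Both claims follow.
\end{proof}

\begin{Theorem}\label{thmwell}
Every stage is finite. The sequence $\pi_k$ decreases to a limit $v^*\ge0$, $v(x_k)\to v^*$, and $\sum_k\alpha_k\Delta_k<\infty$.
\end{Theorem}

\begin{proof}
As with the shifted penalty function of \cite{BCW,FC}, the nonnegative function $P^{\rho,R}$ does not increase when $\rho$ is reduced. Nor does it increase with $R$. Hence $0\le\pi_{k+1}\le\pi_k-\eta\alpha_k\Delta_k$, so $\pi_k$ converges and the series is finite.

Suppose a stage is infinite. Its iterates lie in a fixed ball, so the safeguard acts finitely often and $\rho_k$ is eventually constant. Since the test for the end of the stage always fails, $\e\le\|d_k\|\le2R$ for some $\e>0$. By Lemma~\ref{lemstep}, $\alpha_k\Delta_k\ge\bar\alpha b_1\e^2$, a contradiction.

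Thus $R\to\infty$. The safeguard gives $0\le\pi_k-v(x_k)\le R^{-2}$, so $v(x_k)\to v^*$.
\end{proof}

\section{Global convergence}\label{sec5}

Write $\hat\rho_j,\hat y_j,\hat\nu_j$ for the values of $\rho_k,y_k,\nu_k$ at the iteration that ends stage $j$. Throughout stage $j$ we have $\rho_k\le\delta^j$. Put
\[
S^*:=\{x:\ v(x)=v^*,\ 0\in\partial v(x)\}.
\]
If $v^*=0$, then $S^*$ is the feasible set of \eqref{P}. We begin with the results that do not need semialgebraic data.

\begin{Theorem}\label{thmfea}
Every accumulation point of $\{x_k\}$ lies in $S^*$. Whether or not there is one, $\liminf_kE^{fea}(x_k,y_k)=0$.
\end{Theorem}

\begin{proof}
The safeguard gives $\|\rho_k\nabla F_R(x_k)\|\le R^{-2}\le1$. Hence $b_1\|d_k\|^2\le\Delta_k\le\pi_0+\|d_k\|$, and $\{d_k\}$ is bounded. Let $x_k\to x^*$ along a subsequence. Lemma~\ref{lemstep}, Theorem~\ref{thmwell} and $\rho_k\to0$ show that $d_k\to0$ along it, so eventually $\nu_k=0$. By \eqref{kkt} and \eqref{gap}, $E^{fea}(x_k,y_k)\to0$ along the subsequence, and $x^*\in S^*$.

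It remains to treat the case $\|x_k\|\to\infty$. Suppose that $E^{fea}(x_k,y_k)\ge\e>0$ for all large $k$. The outward progress $s_k:=[\|x_{k+1}\|-\|x_k\|]_+$ satisfies
\[
s_k\le\alpha_k\min\{\|d_k\|,\,R-\|x_k\|\}.
\]
If $\sigma(x_k,y_k)\ge\e/2$, then \eqref{dec} gives $\alpha_k\Delta_k\ge\sqrt{2\e b_1}\,s_k$. Otherwise \eqref{kkt} gives, for large $k$,
\[
(1+\|x_k\|)(b_2\|d_k\|+\nu_kR)\ge\e/2-(1+R)R^{-2}\ge\e/4,
\]
and \eqref{dec} gives $\alpha_k\Delta_k\ge(b_1\|d_k\|+\nu_kR)s_k$. In both cases $\alpha_k\Delta_k$ is at least a fixed positive multiple of $s_k/(1+\|x_k\|)$. So $\sum_ks_k/(1+\|x_k\|)<\infty$. This bounds $\log(1+\|x_k\|)$, a contradiction.
\end{proof}

The first part of the next theorem is a semidefinite counterpart of the result of \cite{BMP}.

\begin{Theorem}\label{thmakkt}
Every accumulation point of $\{z_j\}$ is a least-violation AKKT point. The same holds for every accumulation point of $\{x_k\}$ if the safeguard acts finitely often and $\sum_j|v(z_j)-v^*|/\hat\rho_j<\infty$.
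\end{Theorem}

\begin{proof}
Suppose that $x_k\to x^*$ and $d_k/\rho_k\to0$ along a subsequence. Then eventually $\nu_k=0$. By \eqref{kkt}, the choice $u_k=Dc(x_k)d_k$, $M_k=1/(\rho_k\varphi'(f(x_k)))$ satisfies \eqref{Nseq} with $\xi=-\nabla f(x^*)$. With Theorem~\ref{thmfea}, this proves the first claim.

For the second, consider $(\pi_k-v^*)/\rho_k\ge0$ for large $k$. A line search lowers it by at least $\eta\alpha_k\Delta_k/\rho_k$. The end of stage $j$ raises it by at most $|v(z_j)-v^*|/(\delta\hat\rho_j)$. Hence $\sum_k\alpha_k\|d_k\|^2/\rho_k<\infty$.

Let $x^*$ be an accumulation point with $-\nabla f(x^*)\notin\N(x^*)$. By the first paragraph, there is $\e>0$ such that $\|d_k\|\ge\e\rho_k$ for all large $k$ with $\|x_k-x^*\|\le\e$. The steps that start in this ball therefore have finite total length. Since $x^*$ is an accumulation point, the sequence eventually stays in the ball. This contradicts $\|d_k\|\le\rho_k^3$ at the ends of stages.
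\end{proof}

\begin{Theorem}\label{thmkkt}
(a) Suppose that $\{x_k\}$ is bounded, $v^*=0$, and Robinson's constraint qualification holds at all accumulation points. Then all of them are KKT points of \eqref{P}.

(b) Let $x^*$ be an accumulation point of $\{z_j\}$, feasible or not, and let $Z:=\{x:v(x)\le v^*\}$. Suppose that, near $x^*$, $Dc$ is Lipschitz and $\dist(x,Z)\le\kappa(v(x)-v^*)$ for some $\kappa>0$. Then $x^*$ is a KKT point of \eqref{shift}.
\end{Theorem}

\begin{proof}
(a) By the preceding proof and the remark after Definition~\ref{defN}, $\hat y_j/\hat\rho_j$ is bounded. So $2\hat y_j\in\mathcal Y$ for large $j$. If $y\in\partial\psi(w)$ and $2y\in\mathcal Y$, then $\psi(w)\ge2\psi(w)$, so $\psi(w)=0$. Thus $v(z_j)\le L\hat\rho_j^3$. The safeguard acts finitely often because $\delta^jR_j^2\to0$. Now apply Theorem~\ref{thmakkt}.

(b) We work along a subsequence $z=z_j\to x^*$ and drop indices and hats. With $q:=\nabla F(x^*)$, \eqref{kkt} gives $Dc(z)^*y=-\rho(q+o(1))$. For $x$ near $x^*$ and a constant $C$,
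\begin{equation}\label{low}
v(x)\ge\langle y,c(x)\rangle\ge v(z)-2L\rho^3-\rho(q+o(1))^T(x-z)-C\|x-z\|^2 .
\end{equation}
Taking for $x$ a point of $Z$ nearest to $z$ gives $v(z)-v^*\le2L\rho^3+o(1)\dist(z,Z)$. By the error bound, $v(z)-v^*$ is nonnegative, and both it and $\dist(z,Z)$ are $O(\rho^3)$.

Let $r:=\rho^{3/2}$ and $\|x-z\|\le r$. A point $x'\in Z$ nearest to $x$ has $\|x'-z\|\le3r$, so \eqref{low} gives $q^T(x'-z)\ge-o(r)$. With $M:=\kappa\|q\|+1$ it follows that
\[
q^T(x-z)+M(v(x)-v(z))\ge-\e r\qquad(\|x-z\|\le r),
\]
where $0<\e=\e_j\to0$. The left side plus $2\e\|x-z\|$ vanishes at $z$ and is positive on the boundary of the ball. It therefore has an interior minimizer $\tilde x$, and $\dist(-q,M\partial v(\tilde x))\le2\e$. In the limit $-q\in M\partial v(x^*)$, which gives KKT multipliers for \eqref{shift}.
\end{proof}

We turn to semialgebraic data and prove three lemmas. The first says that $\N$ is normal to the level sets of $v$, with no constraint qualification. It is a perturbed, nonsmooth relative of Thom's $a_f$ condition in stratification theory.

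\begin{Lemma}\label{normal}
Let $c$ be semialgebraic.

(a) Any sequences as in Definition~\ref{defN} satisfy $M_i(v(x_i)-v(x))\to0$.

(b) Let $(x(t),\xi(t))$ be a semialgebraic curve with $\xi(t)\in\N(x(t))$ and $v(x(t))$ constant. Then $\xi(t)^Tx'(t)=0$ for all but finitely many $t$.
\end{Lemma}

\begin{proof}
(a) Suppose not. By (S1) there are $\e>0$ and semialgebraic functions $X,u,M,y$ of $s\in(0,1)$ such that $M>0$, $y\in\partial\psi(c(X)+u)$,
\begin{equation}\label{sel}
\|X-x\|+(1+M)\|u\|+\|MDc(X)^*y-\xi\|\le s,
\end{equation}
and $M|v(X)-v(x)|\ge\e$. Put $V:=\psi(c(X)+u)-v(x)$, which tends to zero with $s$. By \eqref{chain}, for small $s$,
\begin{equation}\label{der}
MV'=(MDc(X)^*y)^TX'+M\langle y,u'\rangle .
\end{equation}
Multiply by $s$ and apply (S2) to $V$ and to the coordinates of $X-x$ and $u$. This gives $MV=O(\|X-x\|+M\|u\|)\to0$. But $M|v(X)-v(x)|\le M|V|+LM\|u\|$, a contradiction.

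(b) Otherwise $\xi^Tx'\ne0$ on a nondegenerate compact interval $I$ on which $x$ is $C^1$. Select semialgebraic functions $X,u,M,y$ of $(t,s)\in I\times(0,1)$ with $M>0$ and $y\in\partial\psi(c(X)+u)$ that satisfy \eqref{sel} for $x=x(t)$, $\xi=\xi(t)$. Define $V$ as before. By (a), $MV\to0$ as $s\downarrow0$ for each $t$. By (S4) there is an interior point $t$ of $I$ at which
\[
\partial_tX-x'(t)=O(\|X-x(t)\|),\qquad\partial_tu=O(\|u\|),\qquad\partial_tV=O(|V|).
\]
Identity \eqref{der} also holds with derivatives taken in $t$. Letting $s\downarrow0$ in it gives $0=\xi(t)^Tx'(t)$, a contradiction.
\end{proof}

An \emph{escape curve from $p$} is a continuous map $\omega:[\|p\|,\infty)\to\R^n$ with $\omega(\|p\|)=p$ and $\|\omega(r)\|=r$. Part (b) of the next lemma abstracts the tangency argument of \cite[Lemma 2.3]{Pham}.

\begin{Lemma}\label{branch}
Let $\Phi:\R^n\to[0,\infty)$ be continuous and semialgebraic, and let $\mathcal C\subset\R^n\times[0,\infty)$ be semialgebraic. Suppose that every semialgebraic curve $(x(t),\beta(t))$ in $\mathcal C$ satisfies
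\begin{equation}\label{tan}
(\Phi\circ x)'+\beta\,x^Tx'=0\quad\text{for all but finitely many }t .
\end{equation}

(a) $\Phi$ takes finitely many values on $\{x:(x,0)\in\mathcal C\}$.

(b) There are $r_0>0$ and finitely many $C^1$ semialgebraic functions on $(r_0,\infty)$, called branches, with the following properties. Each branch $g$ is constant or has $g'<0$ everywhere, and $rg'(r)\to0$. For each $(p,\beta)\in\mathcal C$ with $\|p\|>r_0$ there is a branch $g$ with
\[
\Phi(p)=g(\|p\|),\qquad\beta\|p\|=-g'(\|p\|),
\]
and an escape curve $\omega$ from $p$, lying in the projection of $\mathcal C$ to $\R^n$, with $\Phi\circ\omega=g$.

(c) If $(p_i,\beta_i)\in\mathcal C$, $p_i\to p$ and $0<\beta_i\to0$, then $(\Phi(p_i)-\Phi(p))/\beta_i\to0$.
\end{Lemma}

\begin{proof}
(a) Otherwise (S1) gives a curve in $\mathcal C$ with $\beta=0$ and $\Phi(x(t))=t$, contrary to \eqref{tan}.

(b) Likewise, no curve in $\mathcal C$ has $\|x(t)\|$ constant and $\Phi(x(t))=t$. So the set $\{(\|x\|,\Phi(x)):(x,\beta)\in\mathcal C\}$ has finite vertical fibres, and (S3) provides the branches.

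Fix a branch $g$. Consider the radii $r$ for which some $(x,\beta)\in\mathcal C$ has $\|x\|=r$, $\Phi(x)=g(r)$ and $\beta r\ne-g'(r)$. By selection and \eqref{tan}, this set contains no interval, so it is finite. After enlarging $r_0$ it is empty, and hence $g'\le0$. Enlarge $r_0$ again so that $g'$ has constant sign. Since $g\ge0$, it has a finite limit, and $rg'(r)\to0$ by (S2). For the escape curves, apply Hardt's theorem to the norm on the set of all $x$ in the projection of $\mathcal C$ with $\|x\|>r_0$ and $\Phi(x)=g(\|x\|)$, and enlarge $r_0$ once more.

(c) Otherwise there are $\e>0$ and a semialgebraic curve in $\mathcal C$ that tends to $(p,0)$ as $s\downarrow0$ and has $|\Phi(x)-\Phi(p)|\ge\e\beta>0$. By (S2) and \eqref{tan}, for some $q>0$,
\[
(q+o(1))(\Phi(x)-\Phi(p))=-\beta\,x^T(sx')=o(\beta),
\]
a contradiction.
\end{proof}

Call a sequence $a_j$ \emph{negligible} if $R_j^Na_j\to0$ for every $N$. By \eqref{radii}, $\delta^j$ and $\hat\rho_j$ are negligible, negligible sequences are summable, and shifting the index by one preserves negligibility. The next lemma is where the slow growth of the radii is exploited.

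\begin{Lemma}\label{shadow}
Let $\mathcal A$ be a semialgebraic set of triples $(R,\rho,w)$ with $R\ge1$ and $0<\rho\le1$, such that $w$ ranges over a bounded set for each fixed $R$. Let $\mathcal A_0(R)$ be the closed set of limits of sequences $w_i$ with $(R,\rho_i,w_i)\in\mathcal A$ and $\rho_i\to0$. If $(R_j,\hat\rho_j,w_j)\in\mathcal A$ for all $j$, then $\mathcal A_0(R_j)\ne\emptyset$ for large $j$, and $\dist(w_j,\mathcal A_0(R_j))$ is negligible.
\end{Lemma}

\begin{proof}
Fix a positive integer $N$. With $\dist(w,\emptyset)=\infty$, let
\[
a(R):=\inf\big(\{1\}\cup\{\rho:\ (R,\rho,w)\in\mathcal A\text{ for some }w\text{ with }\dist(w,\mathcal A_0(R))\ge R^{-N}\}\big).
\]
This function is semialgebraic, and it is positive by compactness. By (S2) it is bounded below by a power of $R$ for large $R$. Hence $\hat\rho_j<a(R_j)$ for large $j$, which gives $\dist(w_j,\mathcal A_0(R_j))<R_j^{-N}$.
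\end{proof}

To state the main theorem, put
\begin{gather*}
\theta_j:=R_j^2\hat\nu_j/\hat\rho_j,\qquad\hat M_j:=1/\big(\hat\rho_j\varphi'(f(z_j))\big),\\
E_j^{opt}:=(1+\|z_j\|)\,\|\nabla f(z_j)+\hat M_jDc(z_j)^*\hat y_j\|+\hat M_j\big(\sigma(z_j,\hat y_j)+|v(z_j)-v^*|\big).
\end{gather*}
The ratio $\theta_j$ is available from the subproblem. The residual $E_j^{opt}$ measures stationarity and complementarity for minimizing $f$ at the violation level $v^*$.

\begin{Theorem}\label{main}
Let $f$, $h$ and $G$ be semialgebraic. Then $E^{fea}(z_j,\hat y_j)\to0$. There are points $p_j$, with $\|z_j-p_j\|$ negligible, such that exactly one of the following holds. The assertions on $p_j$ are for all large $j$.
\begin{itemize}
\item[(i)] $\theta_j\to0$, $\{z_j\}$ is bounded, and $p_j\in S^*$.
\item[(ii)] $\theta_j\to0$, $\|z_j\|\to\infty$, and $p_j\in S^*$. There is an escape curve from $p_j$, contained in $S^*$, along which $f$ decreases strictly to $\lim_if(z_i)$.
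\item[(iii)] $\theta_j\to\infty$, $\|z_j\|\to\infty$, and $p_j$ is a stationary point of $\min\{v(x):\|x\|\le R_j\}$. There is an escape curve from $p_j$ along which $v$ decreases strictly to $v^*$.
\end{itemize}
In cases (i) and (ii), $f(z_j)$ converges to some $f^*\in[-\infty,\infty)$, every accumulation point of $\{x_k\}$ is a least-violation AKKT point, and $E_j^{opt}\to0$ unless $f^*=-\infty$. The values $v^*$ and $f^*$ lie in finite sets that depend only on $f$, $h$ and $G$.
\end{Theorem}

\begin{proof}
By (S2), the data and their first derivatives are bounded on the ball of radius $R$ by a power of $R$, for large $R$. So the safeguard acts finitely often. For large $j$, the penalty parameter thus equals $\hat\rho_{j+1}=\delta\hat\rho_j$ throughout stage $j+1$.

\emph{Step 1: the points $p_j$.} Let $\mathcal A$ consist of all $(R,\rho,(x,\nu,\tau,e))$ with $R\ge1$, $0<\rho\le1$, $\|x\|\le R$, $\nu\ge0$,
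\[
\tau=\frac{\nu}{\rho+\nu},\qquad e=\min\Big\{1,\frac{|v(x)-v^*|}{\rho}\Big\},
\]
for which there are $d$ and $y\in\partial\psi(c(x)+Dc(x)d)$ satisfying
\begin{gather*}
\|d\|+\|Dc(x)d\|\le\rho^3,\qquad\nu(R-\|x+d\|)=0,\\
\|\rho\nabla F_R(x)+Dc(x)^*y+\nu(x+d)\|\le b_2\rho^3 .
\end{gather*}
These conditions bound $\nu$ for fixed $R$. The end of stage $j$ gives an element $(R_j,\hat\rho_j,(z_j,\hat\nu_j,\tau_j,e_j))$ of $\mathcal A$. By Lemma~\ref{shadow}, its last component is at negligible distance from some $(p_j,\bar\nu_j,\bar\tau_j,\bar e_j)\in\mathcal A_0(R_j)$. In particular $v(z_j)-v(p_j)$ and $F(z_j)-F(p_j)$ are negligible, and $v(p_j)\to v^*$.

Let $\rho\to0$ in the definition of $\mathcal A$ with $R=R_j$ fixed. Taking $M=1/(\rho+\nu)$ and $u=Dc(x)d$ in Definition~\ref{defN}, we obtain
\begin{gather}
-\bar\nu_jp_j\in\partial v(p_j),\qquad-(1-\bar\tau_j)\nabla F_{R_j}(p_j)-\bar\tau_jp_j\in\N(p_j),\label{lim1}\\
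\bar\nu_j>0\ \Longrightarrow\ \bar\tau_j>0\ \Longrightarrow\ \|p_j\|=R_j .\label{lim2}
\end{gather}
Since $1/\rho=M/(1-\tau)$, Lemma~\ref{normal}(a) also gives
\begin{equation}\label{lim3}
v(p_j)=v^*\ \text{ and }\ \bar\tau_j<1\quad\Longrightarrow\quad\bar e_j=0 .
\end{equation}

\emph{Step 2: the violation.} By \eqref{chain}, Lemma~\ref{branch} applies to $\Phi=v$ and
\[
\mathcal C_1:=\{(x,\beta):\ \beta\ge0,\ -\beta x\in\partial v(x)\}.
\]
Let $j$ be large. If $\bar\nu_j=0$, part (a) of that lemma and $v(p_j)\to v^*$ give $p_j\in S^*$. If $\bar\nu_j>0$, then $\|p_j\|=R_j$ and $p_j$ belongs to a strictly decreasing branch. As there are finitely many branches, this one has limit $v^*$. By (S2), for some fixed $N$,
\begin{equation}\label{sep}
\bar\nu_j>0\quad\Longrightarrow\quad v(p_j)-v^*\ge R_j^{-N}\ \text{ and }\ \bar\nu_j\ge R_j^{-N}.
\end{equation}
Since $rg'(r)\to0$ on every branch, $R_j^2\bar\nu_j\to0$, and hence $R_j^2\hat\nu_j\to0$. By \eqref{kkt} and \eqref{gap},
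\[
E^{fea}(z_j,\hat y_j)\le(1+R_j)\big(R_j^{-2}+b_2\hat\rho_j^3+\hat\nu_jR_j\big)+2L\hat\rho_j^3\to0 .
\]

The monotonicity of $\pi_k$ gives $v(z_{j+1})\le v(z_j)+\hat\rho_jF_{R_j}(z_j)$. So $[v(p_{j+1})-v(p_j)]_+$ is negligible. By \eqref{sep}, $\bar\nu_j=0$ then implies $\bar\nu_{j+1}=0$ for large $j$. Thus $\bar\nu_j$ is either eventually positive or eventually zero. In the first case, \eqref{sep} gives $\theta_j\to\infty$, and the rest of (iii) follows from \eqref{lim1}, \eqref{lim2} and Lemma~\ref{branch}(b). From now on we assume the second case, so that $p_j\in S^*$ for large $j$.

\emph{Step 3: the objective.} The set $\{x\in S^*:-x\in\N(x)\}$ is bounded. Otherwise it would contain a semialgebraic curve with $\|x(r)\|=r$, and $x^Tx'=r$ would contradict Lemma~\ref{normal}(b). By \eqref{lim1} and \eqref{lim2}, $\bar\tau_j<1$ for large $j$. Then \eqref{lim3} shows that
\begin{equation}\label{neg}
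(v(z_j)-v^*)/\hat\rho_j\quad\text{is negligible.}
\end{equation}
In particular, the second part of Theorem~\ref{thmakkt} applies.

By Lemma~\ref{normal}(b), Lemma~\ref{branch} applies to $\Phi=F$ and
\[
\mathcal C_2:=\{(x,\beta):\ x\in S^*,\ \beta\ge0,\ -\nabla F(x)-\beta x\in\N(x)\}.
\]
By \eqref{lim1},
\[
(p_j,\beta_j)\in\mathcal C_2,\qquad\text{where }\beta_j:=R_j^{-3}+\bar\tau_j/(1-\bar\tau_j)>0 .
\]
If $\bar\tau_j>0$, then $\|p_j\|=R_j$, and $R_j^2\bar\tau_j\le R_j^2\beta_j=-R_jg'(R_j)$ for a branch $g$ of $\mathcal C_2$. Hence $R_j^2\bar\tau_j\to0$, and so $\theta_j=R_j^2\tau_j/(1-\tau_j)\to0$.

Descent during stage $j+1$ gives
\[
F_{R_{j+1}}(z_{j+1})\le F_{R_{j+1}}(z_j)+(v(z_j)-v(z_{j+1}))/\hat\rho_{j+1}.
\]
By \eqref{neg} and $\hat\rho_{j+1}=\delta\hat\rho_j$, there is a negligible sequence $\e_j\ge0$ with
\begin{equation}\label{mono}
F_{R_{j+1}}(p_{j+1})\le F_{R_{j+1}}(p_j)+\e_j\le F_{R_j}(p_j)+\e_j .
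\end{equation}
So the positive sequence $F_{R_j}(p_j)$ has a limit $F^*\ge0$. Since $\|p_j\|\le R_j$, both $F(p_j)$ and $F(z_j)$ tend to $F^*$. Thus $f(z_j)\to f^*:=\varphi^{-1}(F^*)$, where $\varphi^{-1}(0):=-\infty$. By \eqref{kkt}, \eqref{gap} and \eqref{neg},
\[
\varphi'(f(z_j))\,E_j^{opt}\le(1+R_j)\Big(\frac1{R_j^2}+b_2\hat\rho_j^2+\frac{\theta_j}{R_j}\Big)+2L\hat\rho_j^2+\frac{|v(z_j)-v^*|}{\hat\rho_j}\to0 .
\]
Hence $E_j^{opt}\to0$ if $f^*$ is finite.

\emph{Step 4: bounded or divergent.} Fix $r_1>r_0$, where $r_0$ belongs to $\mathcal C_2$. For every $r_2>r_1$, only finitely many $p_j$ have norm in $[r_1,r_2]$. Indeed, for large such $j$ we have $\bar\tau_j=0$ and therefore $R_j^{-3}=-g'(\|p_j\|)/\|p_j\|$ on a strictly decreasing branch. The right side is bounded away from zero on $[r_1,r_2]$.

Suppose that $\|p_j\|$ is unbounded but does not tend to infinity. Then there is an infinite index set $J$ along which $\|p_j\|<r_1$, $p_j$ converges, and $\|p_{j+1}\|\to\infty$. For large $j\in J$ we have $\beta_j=R_j^{-3}$, so Lemma~\ref{branch}(c) gives $R_j^3(F(p_j)-F^*)\to0$ along $J$. Also $F(p_{j+1})>F^*$ for large $j\in J$, because $p_{j+1}$ belongs to a strictly decreasing branch with limit $F^*$. The first inequality in \eqref{mono} and $R_{j+1}\le2R_j$ now give
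\[
\|p_{j+1}\|^2\le\|p_j\|^2+2R_{j+1}^3\big(F(p_j)-F^*+\e_j\big)\le r_1^2+o(1)
\]
along $J$, a contradiction.

So either (i) holds or $\|p_j\|\to\infty$. In the latter case, for large $j$, $p_j$ belongs to a strictly decreasing branch with limit $F^*$, and Lemma~\ref{branch}(b) gives (ii).

Finally, $v^*$ is one of the values in Lemma~\ref{branch}(a) for $\mathcal C_1$ or the limit of one of its branches. Given $v^*$, the same is true of $F^*$ and $\mathcal C_2$; in case (i) this follows from Theorem~\ref{thmakkt}. These sets are finite and do not depend on the run.
\end{proof}

Thus the outer iterates are bounded, from every starting point, whenever the problem has no descent curves of the kinds in (ii) and (iii). This takes a simple form when the constraints are \emph{convex}, meaning that $h$ is affine and $G$ is convex in the semidefinite order.

\begin{Corollary}\label{cor}
Let the constraints be convex and put $S:=\operatorname{argmin}v$. Then $v^*=\inf v$ and $S^*=S$. If the data are also semialgebraic, the following hold.

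(a) Case (iii) occurs if and only if $S=\emptyset$.

(b) Every accumulation point $x^*$ of $\{x_k\}$ satisfies $\nabla f(x^*)^T(x-x^*)\ge0$ for all $x\in S$. If $S\ne\emptyset$ and $f|_S$ has bounded sublevel sets, then $\{z_j\}$ is bounded.

(c) If $f$ is convex and $S\ne\emptyset$, then $f(z_j)\to\inf_Sf$. If this infimum is attained, $z_j$ converges to the minimizer of least norm. Otherwise case (ii) occurs.
\end{Corollary}

\begin{proof}
For $y\in\mathcal Y$ the function $\langle y,c(\cdot)\rangle$ is convex, so
\begin{equation}\label{cvx}
v(x)\ge v(z)-\sigma(z,y)+(Dc(z)^*y)^T(x-z)\quad\text{for all }x,z .
\end{equation}
Hence $v(x)\ge v(x_k)-(1+\|x\|)E^{fea}(x_k,y_k)$. Theorem~\ref{thmfea} gives $v^*=\inf v$, and so $S^*=S$.

(a) In cases (i) and (ii), $p_j\in S$. In case (iii), $p_j$ minimizes $v$ on the ball of radius $R_j$ and $v(p_j)>v^*$ for all large $j$, so $S=\emptyset$.

(b) An accumulation point lies in $S$, so by (a) and Theorem~\ref{main} it is a least-violation AKKT point. For $x\in S$ and the sequences of Definition~\ref{defN}, \eqref{cvx} and \eqref{gap} give
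\[
M_i(Dc(x_i)^*y_i)^T(x-x_i)\le2LM_i\|u_i\|\to0 .
\]
This is the first claim. Bounded sublevel sets exclude (ii), which gives the second.

(c) Here $F$ is convex. If $\|x\|\le R=\|z+d\|$, then $(z+d)^T(x-z)\le R\|d\|$. So \eqref{kkt} and \eqref{cvx} yield
\begin{equation}\label{near}
P^{\hat\rho_j,R_j}(z_j)\le P^{\hat\rho_j,R_j}(x)+(2L+2b_2R_j+\hat\nu_jR_j)\hat\rho_j^3\qquad(\|x\|\le R_j).
\end{equation}
For fixed $x\in S$ we have $v(x)\le v(z_j)$, so $[F_{R_j}(p_j)-F_{R_j}(x)]_+$ is negligible. As $p_j\in S$, this gives $f^*=\inf_Sf$. If $x$ is the minimizer of least norm, then $F(p_j)\ge F(x)$ gives $\|p_j\|^2\le\|x\|^2+o(1)$. All accumulation points of $\{p_j\}$ are minimizers, so $p_j\to x$. Conversely, in case (i) any accumulation point attains the infimum.
\end{proof}

Part (c) does not need a zero duality gap. Table~\ref{tab} summarizes Theorem~\ref{main}.

\begin{table}[h]
\centering
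\caption{The three outcomes for semialgebraic data}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Case & $\lim\theta_j$ & $\{z_j\}$ & Result\\
\midrule
(i) & $0$ & bounded & Accumulation points are least-violation AKKT points.\\
(ii) & $0$ & diverges & $f$ decreases to $f^*$ along nearby escape curves in $S^*$.\\
(iii) & $\infty$ & diverges & $v$ decreases to $v^*$ along nearby escape curves.\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}\label{sec6}

The examples in this section are worked out analytically.

The first shows that the algorithm of \cite{FC} does not have the property in Theorem~\ref{thmakkt}, so a change of method is needed. Consider
\[
\min\ \tfrac12b^2-a\quad\text{s.t.}\quad1+\tfrac12a^2\le0 ,
\]
whose least-violation solution is $(a,b)=(0,0)$. Run that algorithm with both of its matrices equal to $2I$, $\rho_0=1$, Armijo constant $\eta\le2/3$, and starting point $(1/16,8)$. At an iterate with $a>0$ and $b\ge2$, its direction is $(-a/2,-\rho_kb/2)$, and the multiplier of its second subproblem is $1+\rho_k/a$. Its penalty update gives $\rho_{k+1}\le\min\{\rho_k,(1+\rho_k/a)^{-1}\}$, so $\rho_{k+1}^2\le a$.

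Put $Q:=a^2+\rho_{k+1}\rho_kb^2$. Since $\rho_{k+1}a\le a^2/4+\rho_{k+1}^2\le Q/4$, the predicted decrease $(Q-\rho_{k+1}a)/2$ is at least $3Q/8$. The linearization error is at most $Q/8$, so the unit step is accepted. By induction, $a_k=2^{-k}/16$ and
\[
b_k=8\prod_{i<k}(1-\rho_i/2)\ge4\Big(1-\tfrac12\sum_{i\ge0}2^{-i/2}/4\Big)>2 .
\]
The limit is a nonoptimal FJ point of \eqref{shift}. In contrast, the outer iterates of Algorithm~\ref{alg} converge to the origin by Corollary~\ref{cor}(c).

Next, all three outcomes occur. For $\min\{a^2-a^4b:\ b=0\}$, every penalty function $\rho f+v$ with $\rho>0$ is unbounded below on every strip $|b|\le\e$. Yet Corollary~\ref{cor}(b) gives case (i). Minimizing $a$ subject to $\left(\begin{smallmatrix}a&1\\1&b\end{smallmatrix}\right)\succeq0$ gives case (ii). Adding the constraint $a=0$ gives case (iii).

The last condition in \eqref{radii} cannot be omitted. Take $x_0=0$, $R_j=2^j$, and the linear semidefinite program
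\[
\min\ -u\quad\text{s.t.}\quad s_1\le0,\quad u\le1,\quad
\begin{pmatrix}s_i&s_{i+1}\\s_{i+1}&1\end{pmatrix}\succeq0\ \ (1\le i<q),\quad
\begin{pmatrix}s_q&u\\u&t\end{pmatrix}\succeq0 .
\]
Its optimal value $0$ is attained at the origin. Section~\ref{sec4} and \eqref{near} remain valid. Since $F_R+\|\nabla F_R\|\le5R$ on the ball, $\hat\rho_j\ge(\delta/5)\min\{\delta,1/8\}^j$. So $\hat\rho_j\ge R_j^{-N}$ for $j\ge1$, with $N$ depending only on $\delta$. Also $\hat\nu_jR_j$ is bounded by \eqref{kkt}, and the safeguard gives $\hat\rho_j=O(R_j^{-2})$ because $f\ge-1-v$. For large $j$, the point $u=1$, $t=R_j/2$, $s_q=2/R_j$, $s_i=s_{i+1}^2$ lies in the ball and has violation $(2/R_j)^{2^{q-1}}$. If $2^{q-1}>N$, then \eqref{near} gives $\limsup_jf(z_j)\le-1$.

Finally, we show that semialgebraicity cannot be replaced by smoothness, for this or any other deterministic method. For a convex $C^\infty$ function $g:\R^2\to[0,\infty)$, consider
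\begin{equation}\label{hard}
\min_{s,w,t,u}\ -u\quad\text{s.t.}\quad g(s,w)\le0,\quad u\le1,\quad\begin{pmatrix}s&u\\u&t\end{pmatrix}\succeq0 .
\end{equation}
Suppose $g$ has a zero with $s=0$. Then \eqref{hard} has a solution. Its optimal value is $-1$ if $g$ has a zero with $s>0$, and $0$ otherwise. At step $k\ge1$, a \emph{deterministic method} uses its earlier answers to choose an estimate $\hat f_k$ and a point $q_k\in\R^2$. It is then told the value and all derivatives of $g$ at $q_k$.

\begin{Theorem}\label{imp}
For every deterministic method there is a convex $C^\infty$ function $g\ge0$ such that \eqref{hard} has a solution and $\hat f_k$ does not converge to the optimal value.
\end{Theorem}

\begin{proof}
We use a resisting oracle in the sense of \cite{NY}. Let $\mathcal G(a,b)$ be the class of convex $C^\infty$ functions $g\ge0$ that have zero set $[-1,a]\times\{b\}$ and a positive definite Hessian off the line $w=b$. Fix a $C^\infty$ function $\zeta$ that vanishes on $(-\infty,0]$ and has $\zeta''>0$ on $(0,\infty)$. Then
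\[
g_0(x):=\zeta\big(\|x-(1,0)\|+\|x+(1,0)\|-2\big)
\]
belongs to $\mathcal G(1,0)$. It is smooth at $\pm(1,0)$ because $\zeta$ is flat at zero.

Let $g\in\mathcal G(a,b)$ and $0<a'\le a$, and let $Q$ be a finite set off the line $w=b$. Take a smooth cutoff $\chi$ that equals one near $Q$ and has compact support off that line. The function
\[
\chi g+(1-\chi)\big(g(s,w-\e)+\e\zeta(s-a')\big)
\]
equals $g$ near $Q$ and tends to $g$ in $C^\infty_{\rm loc}$ as $\e\downarrow0$. For small $\e>0$ it is positive with positive definite Hessian on the support of $\chi$. It therefore belongs to $\mathcal G(a',b+\e)$.

Start with $a_0=1$ and $b_0=0$. At step $k$, put $a_k:=a_{k-1}/2$ if $\hat f_k\le-1/2$, and $a_k:=a_{k-1}$ otherwise. Modify $g_{k-1}$ as above to obtain $g_k\in\mathcal G(a_k,b_k)$ that equals $g_{k-1}$ near $q_1,\dots,q_{k-1}$, with the line $w=b_k$ avoiding $q_1,\dots,q_k$. Answer the query $q_k$ with $g_k$. Writing $K_i:=\{a_i+1/i\}\times[-i,i]$, choose $\e\le2^{-k}$ so small that
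\begin{itemize}
\item the $C^k$ norm of $g_k-g_{k-1}$ on the disc of radius $k$ is at most $2^{-k}$;
\item $|g_k-g_{k-1}|\le2^{-k}\min_{K_i}g_i$ on $K_i$ for $1\le i<k$.
\end{itemize}
The limit $g$ is nonnegative, convex and $C^\infty$, and it reproduces all the answers. It vanishes on $[-1,a_\infty]\times\{b_\infty\}$, where $a_\infty$ and $b_\infty$ are the limits of $a_k$ and $b_k$. It is positive on every $K_i$.

If $\hat f_k\le-1/2$ only finitely often, then $a_\infty>0$ and the optimal value is $-1$. Otherwise $a_\infty=0$. The zero set of $g$ is then convex, contains $(0,b_\infty)$ and misses every $K_i$. So it has no point with $s>0$, and the optimal value is $0$. In neither case does $\hat f_k$ converge to the optimal value.
\end{proof}

For problem \eqref{hard}, the proof of Corollary~\ref{cor}(c) uses semialgebraicity only through the conclusions of Theorem~\ref{main}. Applying Theorem~\ref{imp} to Algorithm~\ref{alg} with $B_k=I$ shows that those conclusions fail for some convex $C^\infty$ problem.

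\section{Concluding remarks}\label{sec7}

Algorithm~\ref{alg} has a global convergence theory for nonconvex NSDP with least constraint violation that needs no compactness assumption, and its optimality conditions involve the objective at infeasible points. For semialgebraic data, every divergent sequence of outer iterates is explained by unbounded descent curves of the violation, or of the objective on the stationary set $S^*$.

The results are asymptotic and, in the nonconvex case, of first order: $v^*$ need not be the global infimum of $v$. The classification concerns the outer iterates. Unlike the method of \cite{FC}, ours drives the penalty parameter to zero even on regular problems, and we make no claim about its practical efficiency. It would be useful to obtain the same classification with an update that keeps this parameter positive whenever the penalty is exact.

\end{document}
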